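# Optimal Linear Convergence in Strongly Monotone Generalized Nash Equilibrium Problems With Local Constraints and No Rank Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the variational equilibrium of a generalized game can be computed when the agents have arbitrary closed convex local sets and share $m$ affine inequality constraints. We assume that the pseudogradient is strongly monotone and Lipschitz, with condition number $\kappa$, and that a Lagrange multiplier exists. Then $O((\kappa+m)\log(1/\varepsilon))$ pseudogradient evaluations and local projections suffice for accuracy $\varepsilon$. No rank condition or error bound is needed, and the sizes of the data enter only the logarithm. For $m\ge2$ and small $\varepsilon$, no deterministic method has a better order uniformly in the number of decision variables. The optimal method computes expectations under log-concave densities. A second method, semi-decentralized and with closed-form updates, needs $O((\kappa+m^2)\log(1/\varepsilon))$ iterations. Both upper bounds extend to separable convex Lipschitz constraints, given exact local proximal steps. With growing batches, the optimal method converges linearly almost surely in stochastic games.**

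***Index Terms*—Generalized Nash equilibrium problems, linear convergence, oracle complexity, cutting-plane methods.**

## I. Introduction

In a generalized Nash equilibrium problem (GNEP), selfish agents compete for shared resources, each within its own operating limits [2]. Projecting onto the joint feasible set would require collecting all these limits in one place. The standard algorithms instead put a price on each shared constraint and let every agent project onto its own local set [3], [4].

Without shared constraints, a strongly monotone game with condition number $\kappa$ is solved to accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. We ask how much of this rate survives when the agents are coupled.

Existing linear rates rely on the geometry of the constraints. Full-rank equalities were treated in [5]. Building on [6], Franci and Bianchi [1] proved that a forward-backward iteration is contractive for full-row-rank inequalities. Their result excludes local constraints, which they identify as its main limitation. For polyhedral problems, error bounds give linear rates that depend on the particular data [7], [8]. For nonlinear coupling constraints, convergence of a primal-dual iteration is studied in [9]. When the number of constraints is unrestricted, first-order methods are sublinear in the worst case, even for a single agent [10].

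In optimization, one can instead exploit a small number $m$ of constraints, by running a cutting-plane method on the multipliers and a gradient method in an inner loop [11], [12]. The two costs then multiply: the bound in [11] is $O(m\sqrt\kappa\log^3(1/\varepsilon))$. The recent method in [13] avoids accurate inner solves, but still runs a block of accelerated gradient steps per dual query. These works use a common objective function, which a game need not have.

*Contributions:* We consider games with a strongly monotone Lipschitz pseudogradient, closed convex local sets, and $m$ separable convex Lipschitz coupling constraints that admit a multiplier. A *round* consists of two pseudogradient evaluations and one local proximal step, which is a projection if the coupling is affine. We show that the costs of the game and of the constraints add. Omitting the data inside the logarithm:

- A semi-decentralized algorithm with closed-form updates and messages of size $O(m)$ finds the variational equilibrium (v-GNE) to accuracy $\varepsilon$ in $O((\kappa+m^2)\log(1/\varepsilon))$ rounds.
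- If computation between rounds is not counted, $O((\kappa+m)\log(1/\varepsilon))$ rounds suffice.
- For $m\ge2$ and small $\varepsilon$, this order is optimal among deterministic methods, uniformly in the dimension of the actions. The term $m$ is necessary even if the constraint matrix has orthonormal rows. Hence a rate independent of $m$, as in [1], cannot hold with general local sets.
- Under the variance condition of [1] and with growing batches, the optimal method retains its linear rate almost surely.

Technically, we keep the idea in [1], [6] of combining two partial contractions in a non-diagonal norm. Here the norm is learned during the run, and dual progress is measured by volume, which needs no rank condition. Our cuts come from the residual of Tseng [14], used as a separating hyperplane as in [15]. The first algorithm combines the ellipsoid update [16] with a ball-shrinking step in the spirit of [17]; see [18] for a different mixture of gradient and ellipsoid steps. The second is related to the center-of-gravity method [16], and its analysis uses Gaussian comparators as in exponential weights [19]. The lower bound adapts the box-shrinking adversary of [16] to projection oracles. Its $\kappa$ part is known [20].

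*Notation:* We write $\|z\|_\Psi^2=z^\top\Psi z$, $z_+=\max\{z,0\}$ componentwise, and $z_-=(-z)_+$. The Gaussian law is $\mathcal N(\cdot,\cdot)$, and $\mathrm{KL}(\cdot\|\cdot)\ge0$ is the relative entropy. Constants in $O(\cdot)$ are absolute. Standing Assumptions are in force everywhere.

## II. Problem Description

### A. Generalized Nash Equilibrium Problem

Each agent $i\in\{1,\dots,N\}$ solves

$$\min_{x_i\in\Omega_i}\ J_i(x_i,x_{-i})\quad\text{s.t.}\quad g(x):=\sum_{j=1}^N g_j(x_j)\le0,\tag{1}$$

where $\Omega_i\subseteq\mathbb R^{n_i}$ and $g_i:\mathbb R^{n_i}\to\mathbb R^m$, with $m\ge1$. Let $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$ and $F(x)=\mathrm{col}((\nabla_{x_i}J_i(x))_i)$.

**Standing Assumption 1 (Convexity):** Each $\Omega_i$ is closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable. The components of each $g_i$ are convex, and $g$ is $G$-Lipschitz on $\Omega$. □

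**Standing Assumption 2 (Strong monotonicity):** $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$. We set $\kappa=\ell/\mu$. □

**Standing Assumption 3 (Existence of a multiplier):** There is $\omega^\star=(x^\star,\lambda^\star)\in\Omega\times\mathbb R^m_{\ge0}$ with $g(x^\star)\le0$ and

$$\langle F(x^\star),x-x^\star\rangle+\langle\lambda^\star,g(x)\rangle\ge0\quad\forall x\in\Omega.\tag{2}$$

□

These are the Karush–Kuhn–Tucker conditions, and they make $x^\star$ the unique v-GNE. They are solvable under Slater's condition, and whenever the problem is feasible with $\Omega$ polyhedral and $g$ affine. The multiplier need not be unique.

The algorithms are given $\mu$, $\ell$, a point $x^0$, and bounds $R,\Lambda>0$ with $\|x^0-x^\star\|\le R$ and $\|\lambda^\star\|\le\Lambda$. For $\varepsilon\in(0,1)$, let

$$\Gamma:=1+\frac{\Lambda(\|g(x^\star)\|+GR)}{\mu R^2},\qquad L_\varepsilon:=\ln\frac{2\kappa m\Gamma}{\varepsilon}.$$

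### B. The Basic Round

A round at $\omega=(x,\lambda)\in\mathbb R^{n+m}$ computes

$$\begin{aligned}y&=\operatorname*{argmin}_{z\in\Omega}\ \langle F(x),z\rangle+\langle\lambda_+,g(z)\rangle+\ell\|z-x\|^2,\\ r&=2\ell(x-y)+F(y)-F(x).\end{aligned}\tag{3}$$

It returns $y$ and $d=\mathrm{col}(r,-h)$, where $h_j=[g(y)]_j$ if $\lambda_j\ge0$, and $h_j=\max\{[g(y)]_j,0\}$ otherwise.

The minimization splits across the agents. For $g(x)=Ax-b$, it reads
$$y=\mathrm{proj}_\Omega\big(x-\tfrac1{2\ell}(F(x)+A^\top\lambda_+)\big).$$

**Lemma 1 (Cut inequality):** Suppose that (3) is computed with $F(x)+\Delta_x$ and $F(y)+\Delta_y$ in place of $F(x)$ and $F(y)$. Let $e=\frac2\mu(\|\Delta_x\|^2+\|\Delta_y\|^2)$ and $Q=\|x-x^\star\|^2+\|y-x^\star\|^2$. Then

$$\langle d,\omega-\omega^\star\rangle\ge\frac{\|r\|^2}{4\ell}+\frac\mu4Q-e,\tag{4}$$

$$\|h\|\le\|g(x^\star)\|+G\|y-x^\star\|.\tag{5}$$

*Proof:* The optimality condition for $y$, tested at $x^\star$, gives
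$$\langle r-F(y)-\Delta_y,\,y-x^\star\rangle-\langle\lambda_+,g(y)\rangle\ge-\langle\lambda_+,g(x^\star)\rangle\ge0.$$
Comparing components shows that $\langle\lambda^\star-\lambda,h\rangle\ge\langle\lambda^\star-\lambda_+,g(y)\rangle$. Adding (2) at $y$ and using strong monotonicity,
$$\begin{aligned}\langle r,y-x^\star\rangle+\langle\lambda^\star-\lambda,h\rangle&\ge\mu\|y-x^\star\|^2+\langle\Delta_y,y-x^\star\rangle\\&\ge\tfrac{3\mu}4\|y-x^\star\|^2-\tfrac e2.\end{aligned}$$
Next, $\|r-2\ell(x-y)\|^2\le2\ell^2\|x-y\|^2+2\mu e$. Expanding the square and using $\ell\ge\mu$,
$$\langle r,x-y\rangle\ge\tfrac1{4\ell}\|r\|^2+\tfrac\mu2\|x-y\|^2-\tfrac e2.$$
Add the last two bounds and use $\|x-y\|^2+\|y-x^\star\|^2\ge\frac12\|x-x^\star\|^2$ to obtain (4). Finally, (5) follows from $\|h\|\le\|g(y)\|$. ■

Evaluations are exact ($e=0$) unless stated otherwise. The next statement summarizes Theorems 2–4.

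**Theorem 1:** A point $\hat x\in\Omega$ with $\|\hat x-x^\star\|\le\varepsilon R$ is found by Algorithm 1 in $O((\kappa+m^2)L_\varepsilon)$ rounds, and by Algorithm 2 in $O((\kappa+m)L_\varepsilon)$ rounds. For affine coupling, $m\ge2$, $\Gamma\le2$ and $\varepsilon$ small enough in terms of $\kappa m$, the second bound is optimal among deterministic methods, uniformly in $n$.

## III. Contractivity Analysis in a Learned Norm

The first algorithm maintains a point $\omega$, a scalar $s>0$, a matrix $P\succ0$ of order $m$, and a matrix $K\in\mathbb R^{n\times m}$ that models how actions respond to prices. They define a norm by

$$\|(\xi,\zeta)\|_\Psi^2=\frac{\|\xi-K\zeta\|^2}{s}+\|\zeta\|_{P^{-1}}^2,\qquad\Psi^{-1}=\begin{bmatrix}sI+KPK^\top&KP\\PK^\top&P\end{bmatrix}.\tag{6}$$

**Algorithm 1.** Set $\gamma=1/(8\kappa)$ and $\theta=1/(4m)$. Start from $\omega=(x^0,0)$, $s=2R^2$, $P=2\Lambda^2I$, $K=0$, and repeat:

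1. Perform a round at $\omega$ and set
$$\begin{gathered}u=K^\top r-h,\qquad\alpha=s\|r\|^2,\qquad\beta=u^\top Pu,\\ w=\sqrt{\alpha+\beta},\qquad v=\mathrm{col}(sr+KPu,\,Pu).\end{gathered}$$
2. If $w\le\mu\varepsilon^2R^2/4$, return $y$.
3. If $\beta\le\alpha$, take a *primal step*. Set $(\tilde x,\lambda^+)=\omega-v/(4\ell s)$ and
$$x^+=\frac{\tilde x+\gamma x}{1+\gamma},\quad K^+=\frac K{1+\gamma},\quad s^+=\frac s{1+\gamma},\quad P^+=P.$$
4. Otherwise, take a *dual step*:
$$\begin{gathered}\omega^+=\omega-\frac{\theta v}{2w},\qquad K^+=K-\frac{\theta s\,ru^\top}{w^2-\theta\beta},\\ s^+=(1+\theta^2)s,\qquad P^+=(1+\theta^2)\Big(P-\frac{\theta Puu^\top P}{w^2}\Big).\end{gathered}$$

By (6), $v=\Psi^{-1}d$ and $w=\|d\|_{\Psi^{-1}}$. Let $V=\|\omega-\omega^\star\|_\Psi^2$. Initially $V\le1$, and we show that both steps preserve this bound.

**Remark 1:** Agent $i$ stores $x_i$ and its own rows $K_i$ of $K$. A coordinator stores $\lambda$, $s$ and $P$. It receives only the sums over $i$ of $g_i(y_i)$, $K_i^\top r_i$ and $\|r_i\|^2$, and it broadcasts $O(m)$ numbers. Besides the round and these sums, an iteration costs $O(mn_i)$ operations for agent $i$ and $O(m^2)$ for the coordinator. □

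### A. Partial Contractivity of the Primal Step

**Lemma 2:** A primal step gives $V^+\le V$.

*Proof:* Let $\eta=1/(4\ell s)$. By (4) and $w^2\le2s\|r\|^2$,
$$\begin{aligned}\|(\tilde x,\lambda^+)-\omega^\star\|_\Psi^2&=V-2\eta\langle d,\omega-\omega^\star\rangle+\eta^2w^2\\&\le V-\frac\gamma s\|x-x^\star\|^2.\end{aligned}$$
Put $a=\tilde x-x^\star-K(\lambda^+-\lambda^\star)$. Then
$$x^+-x^\star-K^+(\lambda^+-\lambda^\star)=\frac{a+\gamma(x-x^\star)}{1+\gamma}.$$
By convexity, the squared norm of this vector, divided by $s^+$, is at most $(\|a\|^2+\gamma\|x-x^\star\|^2)/s$. Adding $\|\lambda^+-\lambda^\star\|^2_{P^{-1}}$ gives the claim. ■

### B. Partial Contractivity of the Dual Step

**Lemma 3:** If $V\le1$, a dual step gives
$$V^+\le1,\qquad\det P^+\le\exp\big(-\tfrac1{16m}\big)\det P,\qquad\Psi^+\preceq\Psi+\frac{dd^\top}{3w^2}.$$

*Proof:* Let $\Psi'=\Psi+\frac\theta{1-\theta}dd^\top/w^2$, so that $\Psi'^{-1}=\Psi^{-1}-\theta vv^\top/w^2$. By (4) and Cauchy–Schwarz, $t:=\langle d,\omega-\omega^\star\rangle/w$ lies in $[0,1]$. Expanding,
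$$\|\omega^+-\omega^\star\|_{\Psi'}^2=V+\frac{\theta(t^2-t)}{1-\theta}+\frac{\theta^2}{4(1-\theta)}\le1+\theta^2.$$

The lower-right block of $\Psi'^{-1}$ is $P'=P-\theta Puu^\top P/w^2$. Since $u^\top P'=(1-\theta\beta/w^2)u^\top P$, its upper-right block is
$$KP'-\theta s\,ru^\top P/w^2=K^+P'.$$
Block factorization therefore gives
$$\|(\xi,\zeta)\|_{\Psi'}^2=\|\xi-K^+\zeta\|_{\Psi'_{xx}}^2+\|\zeta\|_{P'^{-1}}^2,$$
where the upper-left block satisfies $\Psi'_{xx}\succeq I/s$. Thus $\Psi^+\preceq\Psi'/(1+\theta^2)$. As $\theta\le1/4$, this proves the first and third claims.

Finally, $\beta>w^2/2$ implies
$$\frac{\det P^+}{\det P}=(1+\theta^2)^m\Big(1-\frac{\theta\beta}{w^2}\Big)\le\exp\big(m\theta^2-\tfrac\theta2\big)=\exp\big(-\tfrac1{16m}\big).\ ■$$

### C. Convergence of the Full Iteration

A primal step leaves $P$ unchanged, and a dual step enlarges $s$ only by the factor $1+1/(16m^2)$. This is why the two costs add.

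**Theorem 2 (Linear convergence):** Algorithm 1 stops after $O((\kappa+m^2)L_\varepsilon)$ rounds, and its output satisfies $\|y-x^\star\|\le\varepsilon R$.

*Proof:* By Lemmas 2 and 3, $V\le1$ throughout. Hence (4) gives
$$w\ge\frac{\|r\|^2}{4\ell}+\frac\mu4\|y-x^\star\|^2,\tag{7}$$
which proves the accuracy claim. Suppose that $k_1$ primal and $k_2$ dual steps have been taken. At each of them $w>\mu\varepsilon^2R^2/4$, so (5) and (7) yield
$$\frac{\|h\|}w\le\frac{\|g(x^\star)\|}w+\frac{2G}{\sqrt{\mu w}}\le\frac{4\Gamma}{\Lambda\varepsilon^2}.$$

The lower-right block of $\Psi$ is $P^{-1}+K^\top K/s$. It does not increase in a primal step. By Lemma 3, it increases by at most $hh^\top/(3w^2)$ in a dual step. Therefore
$$P^{-1}\preceq\frac{1+11k_2\Gamma^2\varepsilon^{-4}}{2\Lambda^2}I.$$
Comparing with the determinant bound in Lemma 3,
$$k_2\le16m^2\ln(1+11k_2\Gamma^2\varepsilon^{-4}),$$
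so $k_2=O(m^2L_\varepsilon)$.

At a primal step, (7) gives $w^2\le2s\|r\|^2\le8\ell sw$, and hence $s>\varepsilon^2R^2/(32\kappa)$. Applying this at the last primal step,
$$(k_1-1)\ln(1+\gamma)\le\ln(64\kappa/\varepsilon^2)+k_2\theta^2=O(L_\varepsilon).$$
Thus $k_1=O(\kappa L_\varepsilon)$. ■

## IV. The Optimal Rate

### A. Upper Bound

To replace $m^2$ by $m$, we replace the ellipsoid by a log-concave probability density $p_k$ on $\mathbb R^{n+m}$. Let $\varphi(t)=t+t_+$.

**Algorithm 2.** Start from $c_0=1$ and $p_0=\mathcal N(x^0,R^2I)\otimes\mathcal N(0,\Lambda^2I)$. For $k\ge0$:

1. Perform a round at the mean $\omega^k=(x^k,\lambda^k)$ of $p_k$, obtaining $y^k$ and $d^k$.
2. With $w_k=\mathbb E_{\omega\sim p_k}|\langle d^k,\omega-\omega^k\rangle|$ and $1/0=\infty$, set
$$\eta_k=\min\Big\{\frac1{16w_k},\frac{c_k}{128\ell R^2}\Big\},\quad c_{k+1}=c_k+\frac{\mu R^2\eta_k}4,\quad\sigma_k=\frac{c_k}{c_{k+1}}.$$
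3. Let $T_k(\omega)=\eta_k\langle d^k,\omega-\omega^k\rangle$, and let $\tilde p_k$ be the density proportional to $p_k\exp(-\varphi(T_k))$.
4. Let $p_{k+1}$ be the law of $(x^k+\sigma_k(X-x^k)+Z,\ Y)$, where $(X,Y)\sim\tilde p_k$ and, independently, $Z\sim\mathcal N\big(0,\frac{(1-\sigma_k)R^2}{c_{k+1}}I\big)$.

The output after $k$ rounds is $\bar y^k=\sum_{j<k}\eta_jy^j/\sum_{j<k}\eta_j\in\Omega$.

The algorithm is deterministic. As for the center-of-gravity method, we take its expectations to be exact and count only rounds.

Products, marginals and convolutions of log-concave functions are log-concave [21]. Hence every $p_k$ is log-concave, and so is the law of $T_k$ under $p_k$. The next lemma shows in particular that $\tilde p_k$ is well defined.

**Lemma 4 (Soft cut):** Let $T$ be a centered log-concave random variable with $\nu:=\mathbb E|T|\le1/16$. Then $\mathbb E\exp(-\varphi(T))\le1-\nu/4$.

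*Proof:* Assume $\nu>0$. The function $H(t)=\mathbb E(T-t)_+$ is a convolution of log-concave functions. It satisfies $H(0)=\nu/2$ and $H(-\nu)\ge\nu$. Concavity of $\ln H$ gives
$$H(t)\le\tfrac\nu2\,2^{-t/\nu}\le\tfrac\nu2\exp(-11t),\qquad t\ge0.$$
The same holds for $-T$. By Taylor's formula with integral remainder,
$$\begin{aligned}\mathbb E\exp(T_-)-1&=\tfrac\nu2+\int_0^\infty\exp(t)\,\mathbb E(-T-t)_+\,dt\le\tfrac\nu2+\tfrac\nu{20},\\ \mathbb E\exp(-2T_+)-1&=-\nu+4\int_0^\infty\exp(-2t)H(t)\,dt\le-\nu+\tfrac{2\nu}{13}.\end{aligned}$$
The left-hand sides add up to $\mathbb E\exp(-\varphi(T))-1$, and the right-hand sides to less than $-\nu/4$. ■

We allow evaluation errors in the next two results, for use in Section V. Let $e_k$ and $Q_k$ be the quantities of Lemma 1 in round $k$. For $\delta>0$, define
$$\pi_k=\mathcal N\big(x^\star,\tfrac{R^2}{c_k}I\big)\otimes\mathcal N(\lambda^\star,\delta^2I),\qquad D_k=\mathrm{KL}(\pi_k\|p_k).$$
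The primal covariance of $\pi_0$ equals that of $p_0$, and Step 4 shrinks both laws together. This keeps $n$ out of the analysis.

**Lemma 5 (One step):** With $\chi=\delta\|g(x^\star)\|+2\delta^2G^2/\mu$,
$$D_{k+1}\le D_k+\frac1{128}-\frac{\eta_kw_k}4-\frac{\mu\eta_k}8Q_k+\eta_k(2e_k+\chi).\tag{8}$$

*Proof:* We first treat Step 3. By Lemma 4,
$$\begin{aligned}\mathrm{KL}(\pi_k\|\tilde p_k)&=D_k+\mathbb E_{\pi_k}\varphi(T_k)+\ln\mathbb E_{p_k}\exp(-\varphi(T_k))\\&\le D_k+\mathbb E_{\pi_k}T_k+\mathbb E_{\pi_k}(T_k)_+-\eta_kw_k/4.\end{aligned}$$
Write $d^k=\mathrm{col}(r,-h)$, and write a sample of $\pi_k$ as $\omega^\star+(\xi,\zeta)$. By (4),
$$T_k/\eta_k\le\langle r,\xi\rangle-\frac{\|r\|^2}{4\ell}-\langle h,\zeta\rangle-\frac\mu4Q_k+e_k.$$
Hence $\mathbb E_{\pi_k}T_k\le\eta_k(e_k-\mu Q_k/4)$.

Since $(z-a)_+\le z^2/(4a)$ for $a>0$,
$$\eta_k\,\mathbb E\Big(\langle r,\xi\rangle-\frac{\|r\|^2}{4\ell}\Big)_+\le\frac{\eta_k\ell R^2}{c_k}\le\frac1{128},$$
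and this bound is trivial if $r=0$. By (5) and Young's inequality,
$$\mathbb E|\langle h,\zeta\rangle|\le\delta\|h\|\le\chi+\tfrac\mu8\|y^k-x^\star\|^2.$$
Consequently,
$$\mathbb E_{\pi_k}(T_k)_+\le\tfrac1{128}+\eta_k\big(e_k+\chi+\tfrac\mu8\|y^k-x^\star\|^2\big).$$

For Step 4, apply its affine map to $(X,Y)\sim\pi_k$, with $Z$ replaced by $Z'=Z+(1-\sigma_k)(x^\star-x^k)$. The first component has mean $x^\star$ and covariance
$$\Big(\frac{\sigma_k^2}{c_k}+\frac{1-\sigma_k}{c_{k+1}}\Big)R^2I=\frac{R^2}{c_{k+1}}I,$$
so the resulting law is $\pi_{k+1}$. Relative entropy is additive over products and does not increase under a common map. The relative entropy of $Z'$ with respect to $Z$ is $(c_{k+1}-c_k)\|x^k-x^\star\|^2/(2R^2)$. Therefore
$$D_{k+1}\le\mathrm{KL}(\pi_k\|\tilde p_k)+\frac{\mu\eta_k}8\|x^k-x^\star\|^2.$$
Combining the bounds gives (8). ■

**Proposition 1:** Suppose that $E\ge0$ satisfies
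$$\sum_{j<k}\eta_j\Big(2e_j-\frac\mu{16}Q_j\Big)\le E\quad\forall k.\tag{9}$$
Let $\tau=m+9\kappa$ and $B=13+E+m\ln\Gamma$. Then, for all $k\ge1$,
$$\frac k{128}+\frac{c_k-1}{4R^2}\|\bar y^k-x^\star\|^2\le B+\tau\ln c_k.\tag{10}$$

*Proof:* Fix $k$. The iterates do not depend on $\delta$, so we may choose $\delta=\Lambda/(\Gamma c_k)\le\Lambda$. Then $\chi\le3\mu R^2/c_k$. Since $\sum_{j<k}\eta_j=4(c_k-1)/(\mu R^2)$, we have $\chi\sum_{j<k}\eta_j\le12$. The formula for the relative entropy of two Gaussians gives $D_0\le1+m\ln(\Gamma c_k)$.

Let $k_1$ be the number of indices $j<k$ with $\eta_jw_j<1/16$. For each of them, $c_{j+1}=(1+\frac1{512\kappa})c_j$. Hence $k_1\le513\kappa\ln c_k$. For the other indices, $\eta_jw_j/4=1/64$. Summing (8), and using (9) and $D_k\ge0$,
$$\frac{k-k_1}{64}+\frac\mu{16}\sum_{j<k}\eta_jQ_j\le B+m\ln c_k+\frac k{128}.$$
Insert the bound on $k_1$ and apply Jensen's inequality to obtain (10). ■

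**Theorem 3 (Additive complexity):** Let $\tau=m+9\kappa$ and $B=13+m\ln\Gamma$. For all $k\ge128(B+\tau)$, Algorithm 2 satisfies
$$\|\bar y^k-x^\star\|^2\le8(B+\tau)R^2\exp\Big(-\frac{k-128B}{256\,\tau}\Big).\tag{11}$$
In particular, $O((\kappa+m)L_\varepsilon)$ rounds give $\|\bar y^k-x^\star\|\le\varepsilon R$.

*Proof:* Condition (9) holds with $E=0$. By (10), $\ln c_k\ge(k-128B)/(128\tau)\ge1$. Using (10) again,
$$\|\bar y^k-x^\star\|^2\le8(B+\tau)R^2\frac{\ln c_k}{c_k}\le\frac{8(B+\tau)R^2}{\sqrt{c_k}},$$
which gives (11). ■

### B. Lower Bound

Let $\mathcal G(\kappa,m)$ be the class of games, of any dimension $n$, that satisfy the Standing Assumptions with
$$\mu=1,\quad\ell=\kappa,\quad g(x)=Ax,\quad\|A\|\le1,\quad Ax^\star=0,\quad\|x^\star\|\le1,\quad\|\lambda^\star\|\le1.$$
On this class we can take $x^0=0$ and $R=\Lambda=1$, so $\Gamma\le2$.

A method knows $A$ and may compute freely. A *query* at any $q\in\mathbb R^n$ returns $F(q)$ and $\mathrm{proj}_\Omega(q)$. A round costs at most three queries.

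**Theorem 4 (Optimality):** There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $\kappa\ge1$ and $0<\varepsilon\le c(\kappa m)^{-6}$. Every deterministic method that returns $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon$ on all of $\mathcal G(\kappa,m)$ makes at least $c(\kappa+m)\ln(1/\varepsilon)$ queries on some game in the class.

We need an adversary for linear maximization whose answers remain valid for nearby directions. Auxiliary symbols in this subsection are local to it.

**Lemma 6 (Robust adversary):** Let $S\ge1$ be an integer, $k=S(m-1)$, $M=2304$ and $\vartheta=M^{-S}/(1100m^{3/2})$. Given $v^1,\dots,v^k\in\mathbb R^m$, one can build nonempty polytopes $C_0\subseteq\dots\subseteq C_k$ in the ball of radius $17$ about the origin, with $C_t$ depending only on $v^1,\dots,v^t$, such that:

(i) if $\|v-v^t\|\le\vartheta\|v^t\|$, the maximum of $\langle v,\cdot\rangle$ over $C_k\cup\{0\}$ is attained on $C_t$;

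(ii) some $\lambda^\circ\in[0,2]^m$ satisfies $\langle\lambda^\circ,a\rangle\le-M^{-S}/8$ for all $a\in C_k$.

*Proof:* Let $m'=m-1$, and identify points with linear forms in $v=(v_0,\dots,v_{m'})$. Set $z_i^0=v_i-v_0$ for $1\le i\le m'$. The construction has phases $s=0,\dots,S-1$, of $m'$ steps each.

- At the start of phase $s$, add the *walls* $6M^{-s}(\pm z_i^s-v_0)$ for all $i$.
- At step $j$ of the phase, receive the next vector. Among the indices not yet used in this phase, choose $i$ maximizing $|z_i^s|$ at that vector. Let $\sigma_i\in\{\pm1\}$ be the sign of $z_i^s$ there. Add the form $M^{-s}(2-j/m')(\sigma_iz_i^s+v_0/4)$.
- At the end of the phase, set $z_i^{s+1}=8z_i^s+4\sigma_iv_0$ for all $i$.

Let $C_t$ be the convex hull of the forms added up to overall step $t$, with $C_0$ generated by the first walls.

The norms $|v|_s=\max\{|v_0|,\max_i|z_i^s(v)|\}$ satisfy
$$|v|_s\le|v|_{s+1}\le12|v|_s,\qquad\frac{\|v\|}{2\sqrt m}\le|v|_0\le\sqrt2\|v\|.$$
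Each form of phase $s$ is bounded by $12M^{-s}|v|_s\le17\|v\|$.

For (i), assume $v^t\ne0$, received at step $j$ of phase $s$. Evaluate all forms at $v^t$, in units of $M^{-s}|v^t|_s$. The forms of later phases are at most $144/M=1/16$, and the later forms of phase $s$ are at most $5/2$. There are two cases.

- If $v_0^t\le|v^t|_s/2$, some wall of phase $s$ is at least $3$.
- Otherwise, $l:=(|z_i^s(v^t)|+v_0^t/4)/|v^t|_s\ge1/8$ for the chosen index $i$. The new form equals $(2-j/m')l\ge1/8$. By the choice of $i$, the later forms of phase $s$ are at most $(2-(j+1)/m')l$.

In both cases, a form in $C_t$ exceeds zero and all later forms by at least
$$\frac{M^{-s}|v^t|_s}{16m}\ge34\vartheta\|v^t\|.$$
Replacing $v^t$ by $v$ changes the difference of two forms by at most $34\vartheta\|v^t\|$. This proves (i).

For (ii), let $\lambda^\circ$ be the vector with $v_0=1$ and $z_i^S=0$ for all $i$. At this vector, $z_i^s=z_i^{s+1}/8-\sigma_i/2$, with the signs of phase $s$. Backward induction gives $|z_i^s|\le5/8$ and $\sigma_iz_i^s\le-3/8$. Thus each form of phase $s$ is at most $-M^{-s}/8$, and $\lambda_i^\circ=1+z_i^0\in[0,2]$. ■

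*Proof of Theorem 4:* We prove the two terms separately.

*The term $m$.* Take $S,k,\vartheta$ as in Lemma 6, and let $\rho=\vartheta/34$. Consider one agent with $F(x)=x$ on $\mathbb R^m\times\mathbb R^{2k+2}$ and $A=[-I\ \ 0]$. We build $\Omega$ against a method that makes $k$ queries, and rescale it at the end.

For orthonormal vectors $f_1,\dots,f_{k+1}$ chosen below, let $W_t=f_1+\dots+f_t$, with $W_0=0$, and
$$\Omega^t=\mathrm{conv}\bigcup_{i=0}^t(\rho C_i\times\{W_i\}),\quad x^\star=(0,W_{k+1}),\quad\Omega=\mathrm{conv}(\Omega^k\cup\{x^\star\}).$$
At the $t$-th query $q$, the adversary proceeds as follows.

1. It computes $p^-=\mathrm{proj}_{\Omega^{t-1}}(q)$ and passes the first block $v^t$ of $q-p^-$ to Lemma 6, obtaining $C_t$.
2. It chooses $f_t$ orthogonal to the earlier $f_i$ and to the second blocks of all queries so far.
3. It answers $p=\mathrm{proj}_{\Omega^t}(q)$.

Finally, $f_{k+1}$ is chosen in the same way, and also orthogonal to the second block of $\hat x$. Then $\|\hat x-x^\star\|\ge1$.

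We verify that $p=\mathrm{proj}_\Omega(q)$. Write $p=(1-\pi)p'+\pi(\rho a,W_t)$ with $p'\in\Omega^{t-1}$, $a\in C_t$ and $\pi\in[0,1]$. The $f_t$ coordinate shows that $\pi\le\|p-p^-\|$. For any $a'\in C_{t-1}$, the optimality conditions of the two projections give
$$\begin{aligned}\|p-p^-\|^2&\le\langle q-p^-,p-p^-\rangle\\&\le\pi\langle q-p^-,(\rho a,W_t)-(\rho a',W_{t-1})\rangle\\&=\pi\rho\langle v^t,a-a'\rangle\le\pi\vartheta\|v^t\|.\end{aligned}$$
Hence the first block of $q-p$ is within $\vartheta\|v^t\|$ of $v^t$. Its second block is orthogonal to $f_i$ for all $i>t$. By Lemma 6(i), $\langle q-p,\cdot\rangle$ has the same maximum on $\Omega$ as on $\Omega^t$. Thus $p=\mathrm{proj}_\Omega(q)$.

By Lemma 6(ii), $\lambda^\star=8(k+1)M^S\lambda^\circ/\rho$ satisfies (2) at every generator of $\Omega$, hence on $\Omega$. Both $\|\lambda^\star\|$ and $\|x^\star\|$ are at most $U:=6\cdot10^5m^3M^{3S}$. Since $U$ is known in advance, we can run the construction at scale $1/U$. This gives a game in $\mathcal G(\kappa,m)$ on which the error is at least $1/U$.

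For $c$ small, $6\cdot10^5m^3\le\varepsilon^{-1/2}$. Take the largest $S$ with $M^{3S}<\varepsilon^{-1/2}$. Then $1/U>\varepsilon$, so $S(m-1)$ queries do not suffice. This number is at least an absolute multiple of $m\ln(1/\varepsilon)$.

*The term $\kappa$.* This is a standard chain argument, cf. [20]. We may assume $\kappa\ge6$, since otherwise the first term dominates. Against $k$ queries, take $n=2k+2$, $\Omega=\mathbb R^n$ and $A=0$. Let $\varrho=1-3/\kappa$ and $a=\varrho/(1-\varrho^2)\le\kappa/6$. For an orthonormal basis $f_1,\dots,f_n$, set
$$\begin{gathered}H=I+a\varrho f_nf_n^\top+a\sum_{j<n}(f_jf_{j+1}^\top-f_{j+1}f_j^\top),\\x^\star=(1-\varrho)\sum_{j=1}^n\varrho^jf_j,\qquad F(x)=H(x-x^\star).\end{gathered}$$
This map is $1$-strongly monotone, and $\|H\|\le1+3a\le\kappa$. It is the pseudogradient of a quadratic game with scalar actions. Moreover, $Hx^\star$ is a fixed multiple of $f_1$.

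Fix $f_1$. At query $t$, choose $f_{2t}$ so that the query lies in the span of $f_1,\dots,f_{2t}$, and choose any admissible $f_{2t+1}$. These vectors determine the answer. At the end, choose the sign of $f_n$ so that $\langle f_n,\hat x\rangle\le0$. Then
$$\varepsilon\ge(1-\varrho)\varrho^n\ge\frac3\kappa\exp\Big(-\frac{12(k+1)}\kappa\Big).$$
As $\varepsilon\le c\kappa^{-6}$, this forces $k$ to be at least an absolute multiple of $\kappa\ln(1/\varepsilon)$.

The larger of the two bounds is at least half their sum. ■

**Remark 2:** In the first construction, $F$ is the identity and $AA^\top=I$. The monotonicity and rank conditions of [1] thus hold with ideal constants. The local set alone rules out a uniform linear rate independent of $m$, for every deterministic method in this model. □

## V. Stochastic Case

Suppose now that each $J_i$ is an expected cost, and that $F$ is available only through sample averages. In round $k$ of Algorithm 2, we estimate $F(x^k)$ and then $F(y^k)$ from two batches of $S_k$ samples each. We impose the variance condition of [1], which allows bias, at both points.

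**Assumption 1 (Sampling error):** There are $\nu_1,\nu_2>0$ such that the error $\Delta$ of each estimate, at $z\in\{x^k,y^k\}$, satisfies
$$\mathbb E[\|\Delta\|^2\mid\mathcal M]\le\frac{\nu_1\|z-x^\star\|^2+\nu_2}{S_k}$$
almost surely, where $\mathcal M$ is the history before that batch is drawn. □

**Theorem 5:** Let Assumption 1 hold, and run Algorithm 2 with $S_k=\lceil(k+1)^2c_k\rceil$. Let $\bar S_k=2\sum_{j<k}S_j$ be the number of samples used. Almost surely, there is a finite random $C$ such that, for all $k\ge1$,
$$\|\bar y^k-x^\star\|^2\le C\min\Big\{\exp\Big(-\frac k{256(m+9\kappa)}\Big),\ \frac{(\ln\bar S_k)^4}{\bar S_k}\Big\}.$$

*Proof:* Let $\zeta_k$ be the sum, over the two estimates of round $k$, of $\|\Delta\|^2/(\nu_1\|z-x^\star\|^2+\nu_2)$. Since $c_k$ is determined before that round, $\mathbb E[c_k\zeta_k]\le2/(k+1)^2$. Almost surely, therefore, $\sum_kc_k\zeta_k<\infty$ and $\zeta_k\to0$. Moreover,
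$$2\eta_ke_k\le\frac{4\nu_1\zeta_k}\mu\,\eta_kQ_k+\frac{4\nu_2}\mu\,\eta_k\zeta_k.$$
The coefficient of $\eta_kQ_k$ is eventually below $\mu/16$. The last term is summable because $\eta_k\le c_k/(128\ell R^2)$. Thus (9) holds with a finite random $E$.

Proposition 1 is a pathwise statement, so (10) and (11) hold with a finite random $B$. This proves the first bound.

By (10), $c_k\to\infty$. Again by (10), for some finite random $C'$ and all large $k$,
$$k\le C'\ln c_k,\qquad\|\bar y^k-x^\star\|^2\le C'\frac{\ln c_k}{c_k}.$$
The second bound follows from $c_k\le2c_{k-1}\le\bar S_k\le4k^3c_k$. ■

**Remark 3:** Growing batches are also used in [1], [22], where convergence is in mean square. Theorem 5 covers local sets and rank-deficient or nonlinear coupling, but it holds almost surely and gives no moment bound on $C$. □

## VI. Extensions and Outlook

For strongly monotone Lipschitz games with convex local sets, $m\ge2$ affine coupling constraints and normalized data, the deterministic query complexity at high accuracy is of exact order $(\kappa+m)\log(1/\varepsilon)$, uniformly in $n$. In particular, up to $\kappa$ shared constraints change the worst-case linear rate of an uncoupled game only by a constant factor. Algorithm 1 achieves this with closed-form updates for up to $\sqrt\kappa$ constraints.

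Our guarantees concern the actions only. When there are no local sets and $A$ has full row rank, [1] also gives convergence of the multipliers, at a rate that can be better for large $m$.

Three questions remain open here. The first is whether the order $\kappa+m$ can be reached with the cost per iteration of Algorithm 1. The second is whether Theorem 4 extends to randomized methods. The third is whether the coordinator can be replaced by neighbor-to-neighbor communication without losing the additive rate.
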